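\documentclass[preprint,authoryear]{elsarticle}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Equilibria of Attacker-Defender Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conflict consumes resources, but victory merely transfers them. We use this observation to give a short, self-contained proof of the theorem of M\'eder, de Dreu and Gross that their two-player Attacker-Defender game has a unique, explicit Nash equilibrium. As in their model, investments are integers, endowments are integers of at least two, and Defender wins ties. Adding four inequalities replaces the case analysis of equilibrium supports. The proof covers equal and unequal endowments. It also finds all equilibria of their model with outside options, where, contrary to the original claim, uniqueness fails in one boundary case.
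\end{abstract}
\end{frontmatter}

\section{Introduction}

In many conflicts, one party tries to seize what another owns, and whatever the owner spends on protection is deducted from the prize. Such conflicts are all-pay contests with spillovers. Their equilibria are usually found by elimination: one narrows down the investments that an unknown equilibrium could use, and then solves the indifference conditions. For two players with continuous bids, \citet{betto24} prove uniqueness in this way under regularity assumptions. Integer bids need a separate treatment, since even an all-pay auction without spillovers may then have a continuum of equilibria \citep{dziubinski23}.

\citet{meder22} analyze a discrete Attacker-Defender game, in which a successful Attacker captures Defender's uninvested endowment. Their main theorem states that with equal endowments $R\geq 2$ there is exactly one equilibrium, and gives it in closed form. Their proof, the only earlier one we know of, rests on four lemmas, each argued by contradiction. These show that no equilibrium is pure, that the two supports differ in at most one point, that Attacker's support contains zero, and that Defender's support has no gaps.

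Here we prove the same theorem without any of these lemmas. The players' total payoff is their total endowment less their investments, whoever wins. Adding four best-response inequalities then shows that strategies from different equilibria are best responses to each other. It is therefore enough to check the proposed equilibrium, because the same calculation determines every other one. The proof needs no case distinctions on supports, and no fixed-point or minimax theorem.

The principle involved is classical. Equilibria of zero-sum games are interchangeable \citep[Section~2.5]{osborne94}, and games like the present one are strategically zero-sum in the sense of \citet{moulin78}. This equivalence has been used for contests and all-pay auctions \citep{hwang20,pavlov23}, and for a discrete threshold game between an intruder and a defender \citep{dritsoula12}. Testing an unknown equilibrium against a known one is also familiar from Blotto games \citep[e.g.,][]{ewerhart24}. Our contribution is to notice that this principle applies to the Attacker-Defender game and removes its support analysis. The equilibrium formulas, the indifference equations, and the idea of using the non-integrality of harmonic sums are due to \citet{meder22}. We prove everything we use.

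Section~\ref{section:equal} presents the main theorem, and recovers Attacker's limiting win rate of $1/e$ under equal endowments. Section~\ref{section:unequal} treats unequal endowments. Section~\ref{section:outside} adds outside options, and identifies exactly when they make the equilibrium non-unique. Section~\ref{section:conclusion} concludes. All proofs are in the Appendix.

\section{Attack and defense under equal endowments}\label{section:equal}

In the Attacker-Defender (A-D) game, each player holds an integer endowment $R\geq 2$. Simultaneously, Attacker invests $i\in\{0,\dots,R\}$ and Defender invests $j\in\{0,\dots,R\}$. Attacker wins if $i>j$, and then takes what Defender has left:
\[
\pi_A(i,j)=R-i+(R-j)\,\mathbf 1_{i>j},\qquad \pi_D(i,j)=(R-j)\,\mathbf 1_{i\leq j}.
\]

\subsection{Equilibrium}

We write $a=(a_i)$ and $d=(d_j)$ for mixed strategies, and keep the symbols $\pi_A,\pi_D$ for expected payoffs. The expected investment under a strategy $s$ is $E(s)$, and $P(W)$ is the probability that Attacker wins in equilibrium. Let $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$. The results below are Theorems~1--3 of \citet{meder22}, together with their expressions for payoffs and total investment.

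\begin{theorem}\label{theorem:equal}
Let both endowments equal $R\geq2$. Exactly one integer $l^*\in\{0,\dots,R-1\}$ satisfies
\begin{equation}\label{eq:bound}
H_R-H_{R-l^*}<1<H_R-H_{R-l^*-1}.
\end{equation}
The following pair of mixed strategies is a Nash equilibrium of the A-D game, and there is no other, pure or mixed:
\[
a^*_i=\begin{cases}
\dfrac{R-l^*}{R}& i=0,\\[8pt]
\dfrac{R-l^*}{(R-i+1)(R-i)}& 1\leq i\leq l^*,\\[8pt]
0& i>l^*;
\end{cases}
\qquad
d^*_j=\begin{cases}
\dfrac1{R-j}& j<l^*,\\[8pt]
1-\displaystyle\sum_{k=0}^{l^*-1}\frac1{R-k}& j=l^*,\\[8pt]
0& j>l^*.
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{corollary:payoffs}
In this equilibrium, Attacker's expected payoff is $R$, Defender's is $R-l^*$, and $E(a^*)+E(d^*)=l^*$.
\end{corollary}

\begin{theorem}\label{theorem:limits}
With equal endowments $R$,
\[
\lim_{R\to\infty}\frac{l^*}{R}=1-\frac1e\qquad\text{and}\qquad\lim_{R\to\infty}P(W)=\frac1e.
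\]
\end{theorem}

\subsection{Interpretation}

The A-D game is not constant-sum, since investments are wasted. However, each player alone controls their part of the waste:
\begin{equation}\label{eq:total}
\pi_A(i,j)+\pi_D(i,j)=(R-i)+(R-j).
\end{equation}
Imagine two pairs of players, each pair in equilibrium, and let the two Attackers trade opponents while everyone keeps their strategy. By \eqref{eq:total}, the four players' combined expected earnings do not change. Yet nobody can earn more against their new opponent than their predecessor did, because the predecessor was best-responding. So everybody earns exactly as much as their predecessor, and both new pairs are in equilibrium. This is Lemma~\ref{lemma:interchange}.

Against either $a^*$ or $d^*$, the pure best responses are exactly $0,\dots,l^*$, and both strategies use all of these investments. Any equilibrium strategy must thus stay within this range, and keep the opponent indifferent on all of it. For each player, only one strategy does so.

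\section{Unequal endowments}\label{section:unequal}

Now let the integer endowments be $R_A,R_D\geq2$, so that $i\in\{0,\dots,R_A\}$, $j\in\{0,\dots,R_D\}$, and
\[
\pi_A(i,j)=R_A-i+(R_D-j)\,\mathbf 1_{i>j},\qquad \pi_D(i,j)=(R_D-j)\,\mathbf 1_{i\leq j}.
\]

\subsection{Equilibrium}

The next result is Theorem~4 of \citet{meder22}.

\begin{theorem}\label{theorem:unequal}
Let $R_A,R_D\geq2$, and let $k^*$ be the integer with $H_{R_D}-H_{R_D-k^*}<1<H_{R_D}-H_{R_D-k^*-1}$. The A-D game has exactly one Nash equilibrium. It is given by the formulas for $a^*$ and $d^*$ in Theorem~\ref{theorem:equal}, with $R_D$ in place of $R$ and with $l^*=\min(R_A,k^*)$.
\end{theorem}

\subsection{Interpretation}

Attacker's endowment enters the payoffs only as an additive constant, so its sole strategic role is to cap the attack. When the cap binds, Attacker has no investment above $l^*$, and there is one inequality fewer to check.

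\section{Outside options}\label{section:outside}

Suppose that a player who retains at least $C$ units, where $2\leq C\leq\min(R_A,R_D)$, uses them to produce a benefit $B>C$. With profit $Q=B-C$, the players' holdings before any capture are
\[
x_i=R_A-i+Q\,\mathbf 1_{R_A-i\geq C},\qquad y_j=R_D-j+Q\,\mathbf 1_{R_D-j\geq C}.
\]
The payoffs are\footnote{The payoff list of \citet{meder22} omits the case in which Attacker wins and is the only one able to produce. We treat it by the same rule as the others. It cannot arise under equal endowments, so it plays no role in Example~\ref{example:many}.}
\[
\pi_A(i,j)=x_i+y_j\,\mathbf 1_{i>j},\qquad \pi_D(i,j)=y_j\,\mathbf 1_{i\leq j}.
\]

\subsection{Equilibrium}

For $0\leq j<\min(R_A,R_D)$, put $q_j=(x_j-x_{j+1})/y_j$. Let $l^*$ be the first index in this range with $q_0+\dots+q_{l^*}\geq1$, and let $l^*=R_A$ if there is none. Define distributions $a^*$ and $d^*$ on $\{0,\dots,l^*\}$ by
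\[
a^*_0+\dots+a^*_j=\frac{y_{l^*}}{y_j}\quad(j\leq l^*),\qquad d^*_j=q_j\quad(j<l^*),\qquad d^*_{l^*}=1-\sum_{j<l^*}q_j .
\]

\begin{theorem}\label{theorem:outside}
Let $2\leq C\leq\min(R_A,R_D)$ and $B>C$. Then $(a^*,d^*)$ is a Nash equilibrium of the A-D game with outside options. It is the only one, unless
\begin{equation}\label{eq:boundary}
l^*<R_A\qquad\text{and}\qquad q_0+\dots+q_{l^*}=1 .
\end{equation}
If \eqref{eq:boundary} holds, the equilibria are exactly the pairs $(a^\varepsilon,d^*)$ with $0\leq\varepsilon\leq1-y_{l^*+1}/y_{l^*}$. Here $a^\varepsilon$ invests $l^*+1$ with probability $\varepsilon$, and follows $a^*$ otherwise.
\end{theorem}

\subsection{Interpretation}

Under \eqref{eq:boundary}, outbidding the strongest defense pays Attacker exactly as much as abstaining. Without production, the arithmetic of harmonic sums excludes this coincidence. With production it can occur, so the uniqueness asserted in Theorem~6 of \citet{meder22} requires that \eqref{eq:boundary} fail.

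\begin{example}\label{example:many}
Take $R_A=R_D=C=3$ and $B=4$, so that $x=y=(4,2,1,0)$. Against $d^*=(\frac12,\frac12,0,0)$, Attacker's four investments earn $(4,4,4,3)$. Defender's investments earn $(2,2,1,0)$ against $a=(\frac12,\frac12,0,0)$, and $(1,1,1,0)$ against $a'=(\frac14,\frac14,\frac12,0)$. Hence $(a,d^*)$ and $(a',d^*)$ are both equilibria. Attacker wins with probability $\frac14$ in the first, and $\frac58$ in the second.
\end{example}

\section{Conclusion and implications}\label{section:conclusion}

In all three versions of the A-D game, the spoils are worth to Attacker what their loss costs Defender. This makes equilibria interchangeable, and reduces the search for all of them to the verification of one. Fixing other probabilities of winning a tie preserves identity \eqref{eq:total}, and with it interchangeability, although the equilibrium must then be computed anew. The argument is specific to two players, and we make no claim about conflicts between groups of independent decision-makers.

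\section*{Appendix: Proofs}

The following standard lemma applies to every version of the game. In Sections~\ref{section:equal} and~\ref{section:unequal}, take $x_i$ and $y_j$ to be the uninvested endowments. Recall that a mixed strategy is a best response if and only if every investment in its support is one.

\begin{lemma}\label{lemma:interchange}
Suppose that $\pi_A(i,j)+\pi_D(i,j)=x_i+y_j$ for all $i,j$. If $(a,d)$ and $(a',d')$ are equilibria, then so are $(a',d)$ and $(a,d')$.
\end{lemma}

\begin{proof}
By the definition of equilibrium,
\begin{align*}
\pi_A(a,d)&\geq\pi_A(a',d), & \pi_D(a,d)&\geq\pi_D(a,d'),\\
\pi_A(a',d')&\geq\pi_A(a,d'), & \pi_D(a',d')&\geq\pi_D(a',d).
\end{align*}
The four left-hand sides add up to $\sum_i(a_i+a'_i)x_i+\sum_j(d_j+d'_j)y_j$, and so do the four right-hand sides. Hence all four inequalities are equalities, and each deviation on the right is a best response.
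\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theorem:equal}}]
\emph{The upper bound.} For $k=0,\dots,R$, the sums $H_R-H_{R-k}=\sum_{j<k}\frac1{R-j}$ increase strictly from $0$ to $H_R>1$. So \eqref{eq:bound} has exactly one solution, provided that none of them equals $1$. This is clear for $k\leq1$. For $k\geq2$ we use the parity argument of \citet{kurschak18}. Let $2^s\geq2$ be the highest power of $2$ that divides one of the $k$ consecutive denominators. It divides only one of them, since between two odd multiples of $2^s$ lies an even multiple. Multiplying the sum by the least common multiple of the denominators therefore gives an odd integer. As that multiple is even, the sum is not $1$.

\emph{Existence.} Write $l=l^*$ and $L=\{0,\dots,l\}$. Condition \eqref{eq:bound} says that $0<d^*_l<\frac1{R-l}$. Since $a^*_i=\frac{R-l}{R-i}-\frac{R-l}{R-i+1}$ for $1\leq i\leq l$, we have $a^*_0+\dots+a^*_j=\frac{R-l}{R-j}$ for $j\in L$. Thus $a^*$ and $d^*$ are distributions with support $L$. For any $a$ and $d$, the definition of the payoffs gives
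\begin{align}
\pi_A(j+1,d)-\pi_A(j,d)&=(R-j)\,d_j-1, \label{eq:A}\\
\pi_D(a,j)&=(R-j)(a_0+\dots+a_j). \label{eq:D}
\end{align}
By \eqref{eq:A}, Attacker's payoff against $d^*$ is constant on $L$ and strictly decreasing from $l$ on. By \eqref{eq:D}, Defender's payoff against $a^*$ is $R-l$ on $L$, and $R-j<R-l$ for $j>l$. So each player's set of pure best responses is exactly $L$, and $(a^*,d^*)$ is an equilibrium.

\emph{Uniqueness.} Let $(a,d)$ be any equilibrium. By Lemma~\ref{lemma:interchange}, $(a^*,d)$ and $(a,d^*)$ are equilibria too. Hence $a$ and $d$ vanish outside $L$, and every investment in $L$ is a best response to each of them. Now \eqref{eq:A} gives $d_j=\frac1{R-j}$ for $j<l$, so $d=d^*$. Likewise, \eqref{eq:D} gives $(R-j)(a_0+\dots+a_j)=\pi_D(a,l)=R-l$ for $j\in L$, so $a=a^*$.
\end{proof}

This completes the proof of the main theorem. We turn to its consequences and extensions.

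\begin{proof}[\textbf{Proof of Corollary~\ref{corollary:payoffs}}]
The investments $0$ and $l^*$ are best responses, so the payoffs are $\pi_A(0,d^*)=R$ and $\pi_D(a^*,l^*)=R-l^*$. By \eqref{eq:total}, their sum is $2R-E(a^*)-E(d^*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theorem:limits}}]
Put $m=R-l^*\geq1$. Comparing the sums in \eqref{eq:bound} with integrals,
\[
\ln\frac{R+1}{m+1}\leq H_R-H_m<1<\frac1m+H_R-H_m\leq\frac1m+\ln\frac Rm .
\]
The left half forces $m\to\infty$. The whole chain then gives $H_R-H_m\to1$ and $m/R\to1/e$, which proves the first limit. A defense $j\leq l^*$ is beaten with probability $1-\frac m{R-j}$, so
\[
P(W)=\sum_{j<l^*}\frac1{R-j}\left(1-\frac m{R-j}\right)=H_R-H_m-m\sum_{n=m+1}^R\frac1{n^2}.
\]
The last sum lies between $\frac1{m+1}-\frac1{R+1}$ and $\frac1m-\frac1R$. Hence $P(W)\to1-(1-1/e)=1/e$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theorem:unequal}}]
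Theorem~\ref{theorem:equal} shows that $k^*<R_D$ is well defined. Give infeasible investments probability zero. Then \eqref{eq:A} and \eqref{eq:D} hold with $R=R_D$, for $j<R_A$ and $j\leq R_D$ respectively. As $l=l^*\leq k^*$, we have $d^*_l>0$. If $l<R_A$, then $l=k^*$, so $d^*_l<\frac1{R_D-l}$. If $l=R_A$, this inequality is not needed, since it served only to exclude attacks above $l$. The existence and uniqueness arguments now apply unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theorem:outside}}]
Write $l=l^*$ and $L=\{0,\dots,l\}$. Both $x$ and $y$ decrease by at least $1$ at each step. We have $l<R_D$: this is clear if $R_A<R_D$, and otherwise $y_{R_D-1}=1$ gives $q_{R_D-1}\geq1$. So $y_l>0$, and by the choice of $l$, both $a^*$ and $d^*$ are distributions with support $L$. Equations \eqref{eq:A} and \eqref{eq:D} become
\[
\pi_A(j+1,d)-\pi_A(j,d)=y_jd_j-(x_j-x_{j+1}),\qquad \pi_D(a,j)=y_j(a_0+\dots+a_j),
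\]
where $y_jd_j$ is read as $0$ for $j>R_D$, and $a_i$ as $0$ for $i>R_A$. Defender's pure best responses to $a^*$ thus form the set $L$. Against $d^*$, Attacker's increment is zero for $j<l$ and negative for $j>l$. If $l<R_A$, the increment at $j=l$ is $y_l(1-q_0-\dots-q_l)\leq0$. So Attacker's pure best responses form the set $L\cup\{l+1\}$ if \eqref{eq:boundary} holds, and $L$ otherwise. In both cases $(a^*,d^*)$ is an equilibrium.

Let $(a,d)$ be any equilibrium. By Lemma~\ref{lemma:interchange}, $d$ vanishes outside $L$ and makes Attacker indifferent on $L$, so $d=d^*$. Similarly, $a$ vanishes outside $L\cup\{l+1\}$, and $\varepsilon=a_{l+1}$ is zero unless \eqref{eq:boundary} holds. Defender's indifference gives $y_j(a_0+\dots+a_j)=y_l(1-\varepsilon)$ for $j\in L$. Hence $a=a^*$ if \eqref{eq:boundary} fails, and $a=a^\varepsilon$ if it holds.

Finally, under \eqref{eq:boundary}, every $a^\varepsilon$ with $0\leq\varepsilon\leq1$ is a best response to $d^*$. Against $a^\varepsilon$, Defender earns $(1-\varepsilon)y_l$ on $L$, and $y_j$ for $j>l$. So $d^*$ is a best response exactly when $(1-\varepsilon)y_l\geq y_{l+1}$.
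\end{proof}

\end{document}
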